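# Switching to First Price Auctions: A Tight Revenue Gap and Reserve Price Transfer for Independent Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ad exchanges replaced second-price auctions with first-price auctions, publishers were left with reserves tuned for the old format. With asymmetric bidders the two formats have no general revenue ranking, and first-price equilibria rarely have a closed form. We bound the effect of the switch for any number of risk-neutral bidders with arbitrary independent private values in $[0,1]$. The bounds hold in every Bayes–Nash equilibrium in which bidders who meet the reserve participate and nobody overbids.

At a common anonymous reserve $r$, the two expected revenues differ by at most $(1-r)/e$, and this is tight in both directions. We also determine, up to closure, which pairs of expected payments in excess of the reserve can occur, whenever the second-price excess is at most $(1-1/e)(1-r)$. At an arbitrary reserve the switch can destroy almost all of the revenue. In contrast, an optimal second-price reserve keeps at least half of its revenue and earns at least $3/\pi^2$ of the best first-price revenue.

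## 1 Introduction

For bidders with independent, identically distributed values, first- and second-price auctions earn the same expected revenue at every reserve [18, 19, 21]. A seller can then change format without changing the reserve. Bidders on an ad exchange are far from identical, so this equivalence does not cover the industry's move to first-price auctions.

Feng, Lahaie, Schneider and Ye [5] start from this difficulty. They observe that theory neither ranks the two formats nor assures a publisher that its old reserves will still work. They decompose revenue into a *demand* component, which depends only on values, and a *bidding* component, which depends on how bidders respond to the reserve. They then tune the reserve by experiment.

We address the two questions behind their work. How much can revenue change when the format changes and the reserve stays put? And does a reserve optimized for second price remain effective?

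Both formats have the same demand component, so both questions concern the bidding component. In a first-price auction this component is determined by a coupled system of differential equations, with one equation per bidder. We bound it without solving the system.

### Our Results

Throughout, values are independent and lie in $[0,1]$, and equilibria are as in Definition 2.1. The distributions may have atoms and gaps, need not be regular or ordered, and may be arbitrary in number.

Our main result compares the formats at a fixed reserve $r$ (Theorem 3.1). Let $x$ and $y$ be the first- and second-price bidding components divided by $1-r$, and let
$$g(t)=t+(1-t)\ln(1-t),\qquad g(1)=1 .$$
In the range $y\le 1-1/e$, the attainable pairs are, up to closure, exactly those with
$$y\ge g(x)\qquad\text{and}\qquad x\ge g(y).$$
With no restriction on $y$, the revenues differ by at most $(1-r)/e$. Either format can lead by an amount arbitrarily close to this.

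Since $g(y)\sim y^2/2$ near zero, first price can earn an arbitrarily small fraction of second-price revenue. Our second result shows that this cannot happen at an optimal second-price reserve. Such a reserve keeps at least half of its revenue (Theorem 4.2), and it earns at least $3/\pi^2$ of the first-price revenue at any other reserve (Corollary 4.1). Finally, if each bidder exceeds the reserve with probability at most $p$, the switch loses at most $2\sqrt p$, and this order is tight (Theorem 4.3).

Two quantities remain undetermined. The best constant in place of one half lies between $0.5$ and $0.84$. We also do not know the least possible $x$ when $y>1-1/e$, although we show that $x\ge g(y)$ fails near $y=1$.

### Related Work

The literature on *ranking asymmetric auctions* shows that either format can earn more [17], and ranks them for particular classes of distributions [3, 14]. Approximate equivalence is known for weak asymmetry [7] and in a many-bidder limit [6]. To our knowledge, neither the worst-case gap for arbitrary independent values nor a guarantee for keeping a second-price reserve was known. The idea of comparing an asymmetric auction with symmetric ones, which we use in Lemma 4.1, appears in Cantillon [2] and Mares and Swinkels [16].

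A second line of work studies the *price of anarchy*. Syrgkanis and Tardos [20] bound welfare by best-response arguments. Hartline, Hoy and Taggart [9] extend these to revenue for regular bidders with personalized reserves or duplicates. The easier direction of our main result, Theorem 3.1(a), adapts their calculation.

Jin and Lu [12] found the tight welfare ratio $1-1/e^2$, and a shorter proof [11] also conditions on the winning bid, as we do. The structural facts in Lemma 2.2 are essentially known from [12, 15], and the inverse bid formula is that of [8]. We include a direct proof. Revenue bounds for other information structures and solution concepts appear in [1, 4].

Work on *simple versus optimal mechanisms* [10] compares anonymous reserves with other ways of selling. Jin, Lu, Tang and Xiao [13] show that a second-price auction with an anonymous reserve earns at most $\pi^2/6$ times the revenue of the best posted price, and we reuse their integral. Their theorem gives a guarantee to a publisher who resets the reserve to that price. It gives none for the reserve already in use, whose demand component may be negligible.

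## 2 Preliminaries

A seller offers one item to $m\ge2$ risk-neutral bidders at an anonymous reserve $r\in[0,1]$. The private values $v_i\in[0,1]$ are independent, with CDFs $F_i$. We write $v_{(1)}\ge v_{(2)}$ for the two highest values, and $b_{(1)}\ge b_{(2)}$ for the two highest bids. Staying out is recorded as a bid of $0$.

**Definition 2.1.** An *equilibrium* at reserve $r$ is a possibly mixed Bayes–Nash equilibrium of the first-price auction, under any rule for breaking ties among the highest bidders, in which bidder $i$ stays out if $v_i<r$ and bids in $[r,v_i]$ otherwise.

These are the participation and no-overbidding conditions of [5]. Our bounds hold for every equilibrium, so we do not need existence or uniqueness. Bidding in the second-price auction is truthful.

Let $D(r)=\Pr[v_{(1)}\ge r]$ be the demand curve. Following [5], we decompose first-price revenue $\mu_1$ and second-price revenue $\mu_2$ as
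$$\mu_1(r)=rD(r)+E_1(r),\qquad E_1(r)=\mathbb E[(b_{(1)}-r)^+],$$
$$\mu_2(r)=rD(r)+E_2(r),\qquad E_2(r)=\mathbb E[(v_{(2)}-r)^+].$$
Let $\Pi=\max_r rD(r)$ and $\mu_2^*=\max_r\mu_2(r)$. Let $\mu_1^*$ be the supremum of $\mu_1(r)$ over all reserves and equilibria. At $r=1$ both bidding components vanish and our bounds are immediate, so the proofs assume $r<1$.

### Equilibrium Response

To study one equilibrium, we *normalize* it by applying $t\mapsto(t-r)^+/(1-r)$ to all values and bids. After normalization $0\le b_i\le v_i\le1$, and
$$x:=\frac{E_1(r)}{1-r}=\mathbb E[b_{(1)}],\qquad y:=\frac{E_2(r)}{1-r}=\mathbb E[v_{(2)}].$$

Let $G_i$ be the CDF of the normalized bid $b_i$, and put $G_{-i}=\prod_{j\ne i}G_j$ and $B=\prod_jG_j$. Let $\underline b\le\bar b$ be the endpoints of the support of $b_{(1)}$, and let $J=(\underline b,\bar b)$. For $c\in J$, using right derivatives, define
$$z=\frac{B}{B'},\qquad s_i=z\,\frac{G_i'}{G_i},\qquad \psi=c+z,\qquad \phi_i=c+\frac{G_{-i}}{G_{-i}'}=c+\frac z{1-s_i}.$$
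The $s_i$ are nonnegative and sum to one. We may think of $s_i$ as bidder $i$'s share of the wins at price $c$, and of $\phi_i$ as the value at which she would bid $c$.

**Lemma 2.2.** *Every normalized equilibrium has the following properties.*

*(a) Each $G_i$ is positive and locally Lipschitz on $(\underline b,\infty)$, with a right-continuous right derivative. Moreover $G_{-i}'>0$ on $J$, so the quantities above are well defined.*

*(b) For $c\in J$ we have $\psi\le\phi_i\le1$. Almost surely, $b_i\le c$ implies $v_i\le\phi_i(c)$, and $b_i>c$ implies $v_i\ge\phi_i(c)$.*

*(c) If $B(\underline b)>0$, then for all but at most one bidder, $b_i\le\underline b$ implies $v_i\le\underline b$ almost surely.*

The proof is in Appendix A. The remaining proofs are in Appendix B, and the matching instances are in Section 5.

## 3 Revenue at a Fixed Reserve

The function $g$ is increasing and convex. The difference $t-g(t)$ is largest at $t=1-1/e$, where it equals $1/e$.

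**Theorem 3.1.** *Fix $r<1$. For independent values in $[0,1]$ and any equilibrium at $r$, the normalized bidding components satisfy:*

*(a) $y\ge g(x)$;*

*(b) $x\ge y-1/e$, and also $x\ge g(y)$ if $y\le1-1/e$.*

*Conversely, every $(x,y)\in[0,1]^2$ with $y\ge g(x)$ and $x\ge g(y)$ is a limit of pairs arising from such instances, where the number of bidders may grow.*

**Corollary 3.1.** *For independent values in $[0,1]$ and any equilibrium at $r$,*
$$|\mu_1(r)-\mu_2(r)|\le\frac{1-r}{e}.$$
*For every $r<1$, the constant $1/e$ is best possible in each direction.*

Values in ad auctions are often correlated through features of the impression. The inequalities above remain true if values are independent only conditionally on a signal that all bidders observe. Indeed, (a) and (b) define a convex region, so we can apply them for each signal and average.

### Truncated Auctions

Part (a) follows from each winner's option to lower her bid. Part (b) is harder, because it must control the values of all the losers at once. We prove it by following the equilibrium upward from its lowest price.

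For $c\in J$, let $\mathbb E_c$ denote expectation conditional on all normalized bids being at most $c$. Bidders remain independent under this conditioning. The two revenues of this *truncated auction* are
$$R(c)=\mathbb E_c[b_{(1)}],\qquad S(c)=\mathbb E_c[v_{(2)}].$$
For locally Lipschitz $f$, write $\mathcal Df=(Bf)'/B'=zf'+f$. Then $\mathcal Dc=\psi$ and $\mathcal DR=c$ almost everywhere. The next lemma bounds $\mathcal DS$ in a way that no longer refers to individual bidders.

**Lemma 3.2.** *Let $\phi=\min(1,c+2z)$ and $\kappa=1-\psi/\phi$. Then $S$ is locally Lipschitz on $J$, and $\mathcal DS\le\psi+\kappa S$ almost everywhere.*

We are left with three state variables $(c,R,S)$ and one control $z$, whatever the number of bidders. A potential function for this system gives the following bound, which implies Theorem 3.1(b).

**Lemma 3.3.** *Every normalized equilibrium satisfies $x\ge g(\bar b)+(y-\bar b)^+$.*

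## 4 Transferring Reserve Prices

We now turn to multiplicative guarantees. We first bound the bidding component in terms of the value distributions, and then use the optimality of the reserve.

### 4.1 Bounds on the Bidding Component

Let $H(t)=\prod_iF_i(t)$. For an integer $k\ge2$, let $H^{(k)}(t)$ be this product with its $k-1$ smallest factors deleted (it equals $1$ if $k>m$). Define
$$\rho_k(h)=1-kh^{1-1/k}+(k-1)h,\qquad \rho_\infty(h)=1-h+h\ln h=g(1-h).$$
If the maximum of $k$ i.i.d. values is at most $t$ with probability $h$, then $\rho_k(h)$ is the probability that at least two of them exceed $t$.

**Lemma 4.1.** *For every $k\ge2$ and every equilibrium at $r$,*
$$\int_r^1\rho_k\big(H^{(k)}(t)\big)\,dt\ \le\ E_1(r)\ \le\ \int_r^1\rho_\infty\big(H(t)\big)\,dt .$$

### 4.2 Keeping a Second-Price Reserve

By the case $k=2$, first price can fall far behind only when one bidder accounts for most of the demand. But then the second-price seller would have gained by raising the reserve. The next theorem quantifies this.

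**Theorem 4.2.** *Consider independent values in $[0,1]$ and any equilibrium at $r$.*

*(a) If $\mu_2(r)\ge\mu_2(t)$ for all $t\ge r$, and in particular if $r$ is an optimal second-price reserve, then*
$$\mu_1(r)\ \ge\ 1-\sqrt{1-\mu_2(r)}\ \ge\ \tfrac12\,\mu_2(r).$$

*(b) For every $r$, we have $\mu_2(r)^2\le8\,\Pi\,\mu_1(r)$.*

Part (b) covers reserves that are only approximately optimal. Its quadratic dependence on $\mu_2(r)$ is necessary, by Example 2. Combining the theorem with the upper bound in Lemma 4.1 compares the old reserve with a fully re-optimized one.

**Corollary 4.1.** *In the same setting, $\mu_1^*\le\frac{\pi^2}6\Pi$. Hence an optimal second-price reserve $r$ satisfies $\mu_1(r)\ge\frac3{\pi^2}\mu_1^*$. Any reserve with $\mu_2(r)\ge\alpha\mu_2^*$, where $\alpha\in[0,1]$, satisfies $\mu_1(r)\ge\frac{3\alpha^2}{4\pi^2}\mu_1^*$.*

The first inequality also shows that a maximizer of the demand component earns at least $\frac6{\pi^2}\mu_1^*$. That reserve needs no model of bidder response, so it is a natural starting point for the gradient method of [5].

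### 4.3 Markets with Small Bidders

The guarantee improves when no single bidder is often in contention.

**Theorem 4.3.** *Suppose that values in $[0,1]$ are independent and $\Pr[v_i>r]\le p<1$ for all $i$. Then every equilibrium at $r$ satisfies*
$$-2\sqrt p\ \le\ \mu_1(r)-\mu_2(r)\ \le\ p .$$
*For $r=0$ and $p=1/k^2$, with $k\ge2$ an integer, there is such an instance and equilibrium with $\mu_1(0)-\mu_2(0)\le-\sqrt p/32$.*

In particular, suppose that each bidder has a positive value with probability at most $p$. Then an optimal second-price reserve earns at least $\mu_1^*-2\sqrt p-p$ after the switch.

## 5 Examples

In these examples ties go to bidder $0$ when there is one, and $r=0$ unless stated otherwise.

**Example 1: first price is ahead.** Fix $\beta\in(0,1)$. Bidder $0$ has value $1$ and bids $\beta$. Bidder $1$ has CDF $(1-\beta)/(1-t)$ on $[0,\beta]$ and bids her value. Bidder $0$ is indifferent among bids in $[0,\beta]$, and bidder $1$ cannot win at a profit. This equilibrium has $(x,y)=(\beta,g(\beta))$.

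**Example 2: second price is ahead.** This is a many-bidder version of the mass-shifting examples of [17]. Bidder $0$ has value $1$. Each of $n$ others has value $1$ with probability $q$, and value $0$ otherwise. Put $u=(1-q)^n$.

All bidders have bid CDF $(1-q)(1-c)^{-1/n}$ on $[0,1-u]$. For bidders $1,\dots,n$, the atom at zero comes from value zero. A bidder of value $1$ earns $u$ from every bid in $(0,1-u]$, and bidder $0$ also earns $u$ from bidding zero. So this is an equilibrium.

The winner always has value $1$, which gives $x=1-u(1+nq)$, while $y=1-u$. With $q=\theta/n$ and $n\to\infty$, the pair $(x,y)$ tends to $(g(\beta),\beta)$, where $\beta=1-e^{-\theta}$. Here $\Pi=1$.

**Example 3: the bound $x\ge g(y)$ needs a restriction.** Let $\delta\le1/4$. Bidder $0$ has value $1-\delta$. Bidders $1$ and $2$ have value $0$ with probability $h=\delta/\sqrt{1-\delta}$, and value $1$ otherwise. On $[0,1-2\delta]$ set
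$$G_0(c)=\frac{2\sqrt{\delta(1-\delta-c)}}{1-c},\qquad G_1(c)=G_2(c)=\frac{\delta}{\sqrt{1-\delta-c}} .$$
On $[1-2\delta,1-2\delta^{3/2}]$ set $G_0=1$ and $G_1=G_2=2\delta^{3/2}/(1-c)$.

At value $1$, bidders $1$ and $2$ are indifferent among all these positive bids. Bidder $0$'s payoff is constant on the first interval and decreasing on the second. In this equilibrium $1-x\ge2\delta^{3/2}$, while $1-y\le\delta^2+2\delta h\le4\delta^2$. Thus $1-g(y)=O(\delta^2\ln(1/\delta))$, and $x<g(y)$ for small $\delta$.

**Example 4: an optimal reserve can lose 16%.** Bidders $1$ and $2$ have value $1$ with probability $1/3$, and value $0$ otherwise. Bidder $0$ has CDF $\ln(5t/2)$ on $[0.4,0.7)$, with the remaining mass at $0.7$. Then
$$\mu_2(t)=\tfrac49\,t\Pr[v_0\ge t]+\tfrac49\,\mathbb E[\max(v_0,t)]+\tfrac19 .$$
This increases on $[0,0.4]$ and is at most $5/9$ above $0.7$. On $[0.4,0.7]$ it equals $\frac49\cdot0.7\,(2-\ln1.75)+\frac19>\frac59$. So $r=0.4$ is optimal.

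In the first-price auction at this reserve, let bidder $0$ bid $0.4$. Let each of the others have unnormalized bid CDF $0.4/(1-c)$ on $[0.4,0.6]$, which makes them indifferent at value $1$. Bidder $0$ does not deviate, because $(v-c)/(1-c)^2$ is nonincreasing on $[0.4,0.6]$ for $v\le0.7$. The revenue is $7/15<0.84\,\mu_2(r)$.

**Example 5: small bidders.** Let $p=1/k^2$, and take $k$ groups of $k$ bidders. A member of group $j$ has value $j/k$ with probability $p$, and otherwise has value and bid $0$. Set $c_0=0$ and $j/k-c_j=(j/k-c_{j-1})(1-p)^{k-1}$. The positive bids of group $j$ lie in $[c_{j-1},c_j]$, where each member's bid CDF is
$$(1-p)\left(\frac{j/k-c_{j-1}}{j/k-c}\right)^{1/(k-1)} .$$
Group $j$ is indifferent on this interval. For a member of another group with value $v$, the derivative of the payoff has the sign of $v-c-\frac{k-1}k(j/k-c)$. This is positive for higher groups and nonpositive for lower groups, so we have an equilibrium.

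Let $A_j=(1-p)^{k(k-j)}\ge1/4$. The payoff of value $j/k$ is $U_j=(j/k-c_j)A_j$, so $U_j=(U_{j-1}+A_{j-1}/k)/(1-p)$ with $U_0=0$. Hence
$$U_j=\frac1k\sum_{l=0}^{j-1}A_l(1-p)^{-(j-l)} .$$
The second-price payoff is $\frac1k\sum_{l=0}^{j-1}A_l(1-p)^{-1}$, which is smaller by at least $\frac p{4k}\binom j2$. Both auctions allocate efficiently, so
$$\mu_2(0)-\mu_1(0)\ \ge\ kp\sum_{j=1}^k\frac p{4k}\binom j2=\frac{k^3-k}{24k^4}\ \ge\ \frac{\sqrt p}{32}.$$

# Appendix

## A Structure of Equilibrium

*Proof of Lemma 2.2.* Let $\chi_i$ be the probability that bidder $i$ wins, given her value and bid. Almost surely,
$$(v_i-b_i)G_{-i}(b_i)\ \ge\ (v_i-b_i)\chi_i\ \ge\ (v_i-a)G_{-i}(a)\qquad\text{for all }a\ge0. \tag{1}$$
For $a<v_i$ this follows by considering bids just above $a$. For $a\ge v_i$ the right side is nonpositive.

We also use the following *tie property*: if $B(c)>0$, then at most one bidder has $\Pr[b_i=c<v_i]>0$. Otherwise two such bidders tie for the highest bid with positive probability. One of them loses the tie with positive probability and gains by bidding slightly more.

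**The lowest price.** If $v_i>\underline b$, then (1) with $a\in(\underline b,v_i)$ gives $G_{-i}(b_i)>0$. Also $G_i(b_i)>0$ almost surely. Hence $B(b_i)>0$ and $b_i\ge\underline b$. The tie property now gives (c).

**No atoms above $\underline b$.** Fix $c>c_0>\underline b$. By (1), any bid $b_i\ge(c_0+c)/2$ has margin
$$v_i-b_i\ge\eta:=B(c_0)(c-c_0)/2>0.$$
Suppose that $G_j$ has an atom at $c$. By the tie property, no other bidder has one there. For $i\ne j$ we have $G_{-i}(c-)<G_{-i}(c)$, whereas a bid $b_i\in(c-\epsilon,c)$ would require $G_{-i}(c-)\ge(1-\epsilon/\eta)G_{-i}(c)$. So for small $\epsilon$ there are no such bids. Then $G_{-j}$ is constant and positive on $[c-\epsilon,c]$, and bidding $c$ violates (1) for bidder $j$.

**Convexity.** Suppose that $c>\underline b$ lies in the support of $b_i$. Take value–bid pairs satisfying (1) whose bids tend to $c$ and whose values tend to some $v\ge c+\eta$. With $p_i=1/(v-c)>0$, continuity gives
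$$\frac{G_{-i}(c)}{G_{-i}(a)}\ \ge\ 1-p_i(a-c)\qquad\text{for all }a>\underline b. \tag{2}$$

We claim that $1/B$ is convex on $(\underline b,\infty)$. A continuous nonconvex function is locally touched from above, at some point $c$, by a strictly concave quadratic. Suppose this happens for $1/B$. Let $A$ be the set of bidders whose bid support contains $c$, and let $k=|A|$.

If $k=0$, then $B$ is locally constant and cannot be touched in this way. If $A=\{i\}$, then $G_{-i}$ is locally constant, contrary to (2). So $k\ge2$. Near $c$, the product $\prod_{i\in A}G_{-i}$ is a constant multiple of $B^{k-1}$, and therefore
$$\frac{B(c)}{B(a)}\ \ge\ f(a):=\prod_{i\in A}\big(1-p_i(a-c)\big)^{1/(k-1)},$$
with equality at $a=c$.

The left side is squeezed between two smooth functions that agree at $c$. So it is differentiable there, and $B'(c)/B(c)=\lambda:=\sum_{i\in A}p_i/(k-1)$. For $a<c$ we have $B(c)/B(a)\ge G_{-i}(c)/G_{-i}(a)$, so (2) gives $p_i\le\lambda$. Hence
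$$f''(c)=\lambda^2-\frac1{k-1}\sum_{i\in A}p_i^2\ge0 .$$
This is impossible for a function touched from above by a strictly concave quadratic, and the claim follows.

Each $1/G_{-i}$ is convex by the same test. On the support of $b_i$ it has a supporting line by (2), and elsewhere it is locally a constant multiple of $1/B$. Since $G_i=B/G_{-i}$, the regularity in (a) follows.

For $c\in J$ we have $G_{-i}(c)<1$. Otherwise (1) would rule out $b_i>c$, giving $B(c)=1$. Since $1/G_{-i}$ is convex and equals $1$ at $\bar b$, we get $G_{-i}'(c)>0$. This proves (a).

**Values and bids.** The tangent to $1/G_{-i}$ at $c$ crosses zero at $\phi_i(c)$. By convexity, $\phi_i$ is nondecreasing and right-continuous on $J$. The payoff $(v_i-a)G_{-i}(a)$ has right derivative $G_{-i}'(a)\,(v_i-\phi_i(a))$.

If $v_i>\phi_i(c)$, then $b_i\ge\underline b$ and the payoff increases strictly on $[\underline b,c+\epsilon]$ for some $\epsilon>0$. So $b_i>c$. If $v_i<\phi_i(c)$, the payoff decreases strictly on $[c,\bar b]$, so $b_i\le c$.

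Clearly $\psi\le\phi_i$. If $G_i(c)<1$, then $v_i\ge\phi_i(c)$ with positive probability, so $\phi_i(c)\le1$. If $G_i(c)=1$, then $\phi_i(c)=\psi(c)\le\phi_j(c)\le1$ for any $j$ with $G_j(c)<1$. This proves (b). ∎

## B Omitted Proofs

In this appendix we write $L(c)=-\ln(1-c)$ and $\Phi(c)=(1-c)L(c)=c-g(c)$. Thus $g'=L$, and $\Phi$ is concave with maximum $1/e$.

### B.1 Proof of Lemma 3.2

At most one bidder has $s_i>1/2$, and every other bidder has $\phi_i\le c+2z$. By Lemma 2.2(b), it follows that $v_{(2)}\le\phi(c)$ almost surely on the event $\{b_{(1)}\le c\}$.

The increments of $BS$ lie between zero and those of $B$, so $S$ is locally Lipschitz. For every $i$ we have $v_{(2)}\le M_i:=\max_{j\ne i}v_j$. Let $c<c'$ lie in $J$. Summing over the bidders whose bid falls in $(c,c']$ and using independence,
$$(BS)(c')-(BS)(c)\le\sum_i\big(G_i(c')-G_i(c)\big)\,G_{-i}(c')\ \mathbb E_{c'}\big[\min(M_i,\phi(c'))\big].$$
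Divide by $c'-c$ and let $c'\downarrow c$. Since $\phi$ is right-continuous, for almost every $c$ we obtain
$$\mathcal DS\le\mathbb E_c\Big[\sum_is_i\min(M_i,\phi)\Big]=\mathbb E_c\big[(1-s_j)\min(v_{(1)},\phi)+s_jv_{(2)}\big],$$
where $j$ is the random index of a bidder with the highest value.

Consider the affine function $t\mapsto(1-s_j)\min(v_{(1)},\phi)+s_jt$. At $t=0$ it is at most $(1-s_j)\phi_j=(1-s_j)c+z\le\psi$. At $t=\phi$ it is at most $\phi$. So it is at most $\psi+\kappa t$ on $[0,\phi]$. Substituting $t=v_{(2)}$ proves the lemma. ∎

### B.2 Proof of Lemma 3.3

If $\underline b=\bar b$, then $x=\bar b$, and $y\le\bar b$ by Lemma 2.2(c). The claim follows in this case, so assume $J$ is nonempty.

All functions below are locally Lipschitz on $J$ and bounded near $\underline b$, and all differential inequalities hold almost everywhere. From $\psi\le\phi=\min(1,c+2z)$ we have
$$0\le\kappa\le\frac z{c+2z}\le\frac12,\qquad\kappa\le1-\psi,\qquad\kappa\phi=\phi-\psi\le z. \tag{3}$$
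As $c\downarrow\underline b$, Lemma 2.2(c) gives the initial condition
$$\text{either}\quad B\to0,\qquad\text{or}\quad R\to\underline b\ \text{ and }\ \lim S\le\underline b. \tag{4}$$

**Step 1: $R\ge g(c)$.** We compute $\mathcal D\Phi=z+L(1-\psi)$. Hence $\mathcal D(R-g)=L(1-\psi)\ge0$, and $B\cdot(R-g)$ is nondecreasing. Its limit at $\underline b$ is nonnegative by (4).

**Step 2: $S\le\frac54c$.** Let $N=S-\frac54c$. Since $5zc\le(c+z)(c+2z)$, (3) gives $5\kappa c\le\psi$. By Lemma 3.2,
$$\mathcal DN\le\kappa N+\tfrac14(5\kappa c-\psi)\le\kappa N .$$
Where $N>0$, this implies $zN'+N/2\le0$. So $\sqrt B\,N^+$ is nonincreasing. It tends to zero at $\underline b$ by (4), and therefore $N\le0$.

**Step 3: $S-R\le\Phi(c)$.** Define
$$Z=S-R-\Phi,\qquad P=S-L,\qquad\omega=\tfrac85e^{-c}-1,\qquad V=Z+\omega P^+.$$
If $P>0$, then Step 2 gives $c+c^2/2+c^3/3\le L<\frac54c$. This forces $c<0.4<\ln(8/5)$, so $\omega>0$. In particular $Z\le V$ everywhere.

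We have $\mathcal DL=ze^L+L\ge z(1+L)+c$. Lemma 3.2 therefore gives
$$\mathcal DZ\le\kappa S-L(1-\psi),\qquad\mathcal DP\le\kappa S-zL .$$
Where $P\le0$, we get $\mathcal DV=\mathcal DZ\le L\,(\kappa-1+\psi)\le0$ by (3).

Where $P>0$, we use $\omega'=-(1+\omega)$, together with $1-\psi=1-\phi+\kappa\phi$ and $z\ge\kappa\phi$:
$$\begin{aligned}
\mathcal DV&\le(1+\omega)\kappa S-L(1-\psi)-z\big[\omega L+(1+\omega)P\big]\\
&\le(1+\omega)\kappa S-L(1-\phi)-\kappa\phi\,(1+\omega)(L+P)\\
&=(1-\phi)\big[(1+\omega)\kappa S-L\big].
\end{aligned}$$
This is nonpositive, because $(1+\omega)\kappa S\le\frac85\cdot\frac12\cdot\frac54c=c\le L$.

So $BV$ is nonincreasing. Its limit at $\underline b$ is nonpositive by (4), and hence $Z\le V\le0$.

Finally, let $c\uparrow\bar b$. Since $B$ is continuous at $\bar b$, we have $R\to x$ and $S\to y$. Step 1 gives $x\ge g(\bar b)$, and Step 3 gives $x\ge y-\Phi(\bar b)=g(\bar b)+y-\bar b$. ∎

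### B.3 Proof of Theorem 3.1 and Corollary 3.1

**(a)** For $a<b_i$, inequality (1) and $b_i\le v_i\le1$ give
$$G_{-i}(a)\le\chi_i\,\frac{v_i-b_i}{v_i-a}\le\chi_i\,\frac{1-b_i}{1-a}.$$
Hence, given $(v_i,b_i)$, the expectation of $(b_i-\max_{j\ne i}b_j)^+$ is $\int_0^{b_i}G_{-i}(a)\,da\le\chi_i\Phi(b_i)$. Sum over $i$, and use $b_{(2)}\le v_{(2)}$ and Jensen's inequality:
$$x-y\le\mathbb E[b_{(1)}-b_{(2)}]\le\mathbb E[\Phi(b_{(1)})]\le\Phi(x).$$

**(b)** Lemma 3.3 gives $x\ge y-\Phi(\bar b)\ge y-1/e$. If $y\le\bar b$, it also gives $x\ge g(\bar b)\ge g(y)$. If $\bar b<y\le1-1/e$, then $g'\le1$ on $[\bar b,y]$, so $x\ge g(\bar b)+y-\bar b\ge g(y)$.

**Converse.** Suppose $0<y<x$ and $y\ge g(x)$. The ratio $g(\beta)/\beta$ increases continuously from $0$ to $1$, so it equals $y/x$ for some $\beta\in[x,1)$. Multiplying all values and bids in Example 1 by $x/\beta$ yields $(x,y)$.

The case $0<x<y$ follows in the same way, in the limit, from Example 2. Two bidders with the same deterministic value give the diagonal, which contains all remaining pairs. The map $t\mapsto r+(1-r)t$ moves each instance to reserve $r$.

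For the corollary, note that $\mu_1(r)-\mu_2(r)=(1-r)(x-y)$. Tightness follows by taking $\beta=1-1/e$ in Examples 1 and 2. ∎

### B.4 Proof of Lemma 4.1

By a change of variables, it suffices to treat the normalized equilibrium and bound $x$. Let $Q$ be the quantile function of $b_{(1)}$, and let $u_0=B(\underline b)$. Then $Q=\underline b$ on $(0,u_0]$, and $Q$ is the inverse of $B$ on $(u_0,1)$. By Lemma 2.2, $Q$ is locally Lipschitz on $(0,1)$, with $uQ'(u)=z(Q(u))\le1$ for almost every $u>u_0$.

For $k\in\{2,3,\dots,\infty\}$, put $\gamma=k/(k-1)$, with $\gamma=1$ for $k=\infty$. Define
$$W=-\rho_k'\ge0,\qquad Y(u)=Q(u)+\gamma uQ'(u).$$
We have $(\gamma uW)'=W-1$, and $uW$ vanishes at both ends of $(0,1)$. Integration by parts gives
$$x=\int_0^1Q\,du=\int_0^1YW\,du=\int_0^\infty\!\!\int_0^1W(u)\,\mathbb I\{Y(u)>t\}\,du\,dt. \tag{5}$$
Below we write $c=Q(u)$ and ignore a null set of $u$.

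**Lower bound.** Let $k$ be finite, and suppose $Y(u)\le t$. If $u>u_0$, at most $k-1$ bidders have $s_i>1/k$. Every other bidder has $\phi_i(c)\le Y(u)\le t$, and so $G_i(c)\le F_i(t)$ by Lemma 2.2(b). If $u<u_0$, Lemma 2.2(c) gives the same inequality with at most one exception. In both cases $u\le B(c)\le H^{(k)}(t)$. The inner integral in (5) is therefore at least $\int_{H^{(k)}(t)}^1W=\rho_k(H^{(k)}(t))$.

**Upper bound.** Let $k=\infty$, and suppose $Y(u)>t$. If $u>u_0$, then $t<\psi(c)\le\phi_i(c)$ for all $i$, so $H(t)\le B(c)=u$ by Lemma 2.2(b). If $u<u_0$, then $t<\underline b\le v_{(1)}$ almost surely, so $H(t)=0$. The inner integral in (5) is therefore at most $\rho_\infty(H(t))$, which vanishes for $t\ge1$. ∎

### B.5 Proof of Theorem 4.2

Here values are not normalized. Let $K(t)=\Pr[v_{(2)}\le t]$ and $w(t)=\sqrt{H^{(2)}(t)}$. Lemma 4.1 with $k=2$ gives
$$\mu_1(r)\ge rD(r)+\int_r^1(1-w)^2\,dt. \tag{6}$$
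We first show that
$$K\ge w^2+H\big((2-w)^2-1\big). \tag{7}$$
Fix $t$, and let $j$ minimize $F_j(t)$. If no bidder other than $j$ exceeds $t$, then $v_{(2)}\le t$. So $K\ge w^2$, which settles the case $H=0$. If $H>0$, then
$$K=w^2+H\sum_{i\ne j}\Big(\frac1{F_i}-1\Big)\ge w^2-2H\ln w .$$
Since $-2\ln w\ge2(1-w)+(1-w)^2=(2-w)^2-1$, we obtain (7).

**(a)** For $t\in[r,1]$, let
$$I(t)=t-\mu_2(r)+\int_t^1(1-K).$$
Then $I'=K$ almost everywhere, $I(r)=r(1-D(r))\ge0$, and $I(1)=1-\mu_2(r)$. The hypothesis $\mu_2(t)\le\mu_2(r)$ says that $I(t)\le t(1-D(t))$. Hence $a:=\sqrt{I/t}$ satisfies $a^2\le H$.

Where $I>0$, (7) and the AM–GM inequality give, almost everywhere,
$$\frac d{dt}\sqrt{tI}=\frac{a^2+K}{2a}\ge\frac{w^2+a^2(2-w)^2}{2a}\ge w(2-w)=1-(1-w)^2 .$$
The set where $I=0$ is an initial interval, possibly empty. On it $K=w=0$ almost everywhere, so the same bound holds.

Since $\sqrt{tI}$ is nondecreasing, integration gives
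$$\int_r^1(1-w)^2\,dt\ge1-r-\sqrt{1-\mu_2(r)}+r\sqrt{1-D(r)} .$$
Substituting into (6) and using $\sqrt{1-D(r)}\ge1-D(r)$ proves (a).

**(b)** By (7), $1-K\le2(1-w)(1-H)$. So
$$\mu_2(r)\le rD(r)+2\int_r^1(1-w)(1-H)\,dt .$$
The Cauchy–Schwarz inequality and (6) give
$$\mu_2(r)^2\le\mu_1(r)\Big(rD(r)+4\int_r^1(1-H)^2\,dt\Big).$$
We have $rD(r)\le\min(r,\Pi)$ and $1-H(t)\le\min(1,\Pi/t)$. So the last factor is at most $\min(r,\Pi)+4(\Pi-r)^++4\Pi\le8\Pi$. ∎

### B.6 Proof of Corollary 4.1

We may assume $\Pi>0$, since otherwise all revenues vanish. We use Lemma 4.1, the series $g(t)=\sum_{j\ge1}\frac{t^{j+1}}{j(j+1)}$, and the integral from [13]. For every equilibrium at every reserve $r$,
$$\mu_1(r)\le\min(r,\Pi)+\int_r^\infty g\big(\min(1,\Pi/t)\big)\,dt\le\Pi\Big(1+\sum_{j\ge1}\frac1{j^2(j+1)}\Big)=\frac{\pi^2}6\,\Pi .$$
The other two claims follow from Theorem 4.2 and $\Pi\le\mu_2^*$. ∎

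### B.7 Proof of Theorem 4.3

Fix $t\ge r$, so that $F_i(t)\ge1-p$ for all $i$. With $K$ as in B.5,
$$\rho_\infty(H)-(1-K)=H\sum_i\Big(\frac1{F_i}-1+\ln F_i\Big).$$
Each summand lies between $0$ and $p\,(1/F_i-1)$, and $H\sum_i(1/F_i-1)=K-H\le1$. Therefore
$$1-K\le\rho_\infty(H)\le1-K+p. \tag{8}$$
Together with Lemma 4.1, this gives $\mu_1(r)-\mu_2(r)\le p$.

For the other direction we may assume $0<p<1/4$. Let $k=\lceil p^{-1/2}\rceil$. Writing $H=e^{-\tau}$,
$$\rho_\infty(H)-\rho_k(H)=e^{-\tau}\big(k(e^{\tau/k}-1)-\tau\big)\le\frac{\tau^2e^{-\tau/2}}{2k}\le\frac8{e^2}\sqrt p .$$
Also $|h\rho_k'(h)|=(k-1)(h^{1-1/k}-h)\le(1-1/k)^k\le1/e$ for $h\in(0,1]$. Hence
$$\rho_k(H)-\rho_k(H^{(k)})\le\frac1e\ln\frac{H^{(k)}}H\le\frac{k-1}e\ln\frac1{1-p}\le\frac4{3e}\sqrt p .$$
Since $8/e^2+4/(3e)<2$, (8) yields $\rho_k(H^{(k)})\ge1-K-2\sqrt p$. Integrating over $[r,1]$ and applying Lemma 4.1 proves the lower bound. Example 5 gives the final claim. ∎
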